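# The Price of Robust Memory in Selective State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates for selective State Space Models (SSMs) bound the sensitivity of a given layer. They do not say how much sensitivity is unavoidable in a layer that has to hold and overwrite information. This paper determines that amount. Consider all linear parameter-varying (LPV) layers with $n\ge 2m$ states that can store an $m$-dimensional vector, hold it for $T$ steps and overwrite it on command. We prove that their smallest input-output Lipschitz constant is, up to absolute factors,

$$1+\sqrt{\frac{m\log T}{n}}+\frac{\sqrt m\,\log T}{n}.$$

Constant sensitivity therefore costs $\Theta(\log T)$ states per stored coordinate. The lower bound allows arbitrary dense transitions and assumes no stability. A diagonal Mamba-type scan with one sigmoid step size attains it, using a nonlinear write based on Kashin representations. Nonlinearity is necessary: with linear writes the optimum is of order $1+m\log T/n$.

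## 1. Introduction

Selectivity lets a recurrent layer decide, token by token, whether to keep its memory or replace it. In Mamba (Gu & Dao, 2024), a small step size preserves the state and a large one overwrites it. The same mechanism exposes the layer to perturbations, because a small change in every token changes the rate at which the layer forgets.

Cao et al. (2026) isolate this effect and call it *time warp*. For the fixed-$A$ scan they give a sensitivity certificate $K_{\rm force}+TK_{\rm warp}$ at length $T$. Their ablation removes the second term by freezing the step size, which also removes the choice between keeping and replacing. Their certificates grow with the state dimension in every configuration they report.

This raises two questions. How much time-warp sensitivity must a layer accept in order to be selective? Do additional states make the best achievable robustness better or worse?

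We answer both for the most basic selective device, a register that holds a vector until it is overwritten. The main idea is that time warp occurs in every LPV layer, including layers with no step size. Under suitably chosen input noise, shifting the input rescales the step of an averaged system. Differences between two step sizes then form an operator of rank at most $n$, and its trace controls how much the layer can erase. There are three results:

- **Sharp Sensitivity Law.** The optimal sensitivity is determined up to absolute constants, simultaneously in $m$, $n\ge2m$ and $T$. As $T$ grows it is first constant, then proportional to $\sqrt{\log T}$, and finally proportional to $\log T$.
- **Optimality of Diagonal Scans.** A fixed real diagonal $A$ with one scalar step size attains the optimum. Dense, complex or noncommuting transitions gain at most a constant factor.
- **Value of Nonlinear Writes.** For $n=2m$ and $\log T\le m$, the best linear write has sensitivity $\Theta(\log T)$, while the best nonlinear write has sensitivity $\Theta(\sqrt{\log T})$.

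## 2. Related Work

### 2.1. Robustness of Selective SSMs

Besides their linear-growth bound, Cao et al. (2026) give a horizon-free certificate for LPV layers with a common quadratic Lyapunov function. The closest later work is by Humphries & Midgley (2026). They obtain a horizon-free bound for a scalar cell by measuring perturbations of $\log\Delta$. They also show that, for small perturbations of a prescribed size, their bound is tight within a factor of about two. Our upper bound uses their logarithmic viewpoint.

Both papers analyze a given gate. We optimize over all gates and all realizations of a given dimension, including those whose cells cancel one another's errors. We know of no earlier lower bound of this kind.

### 2.2. Memory in Recurrent Models

The latching problem goes back to Bengio et al. (1994). On discrete tokens, fixed-size SSMs can model flip-flops at every length (Sarrof et al., 2024), so the cost found here comes from robustness rather than storage.

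The curse of memory concerns the approximation of slowly decaying kernels and its stability under weight perturbations (Li et al., 2021; Wang & Li, 2024). Song (2026) uses Hankel operators to obtain sharp state counts for linear forecasting with power-law memory. These results do not bound the input sensitivity of arbitrary input-dependent transitions. Epasto et al. (2020) prove logarithmic approximation-smoothness tradeoffs for soft-max functions, with no constraint on the state.

### 2.3. Tools from Control and Convex Geometry

The rank of a Loewner matrix of divided differences is bounded by the degree of the underlying rational function (Antoulas & Anderson, 1986). Bounding one system gain by the order times another gain is also classical (Boyd & Doyle, 1987). We apply these ideas in the step-size variable. The effect of a shift on exponential noise is familiar from the noisy-max mechanism (Dwork & Roth, 2014).

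Our construction spreads forgetting over many timescales, as in Tallec & Ollivier (2018). Its encoder is the truncation algorithm of Lyubarskii & Vershynin (2010) for the representations of Kashin (1977). We check that this algorithm defines a Lipschitz map.

## 3. Main Results

### 3.1. Problem Setup

We use the general selective recursion of Cao et al. (2026):

$$h_{t+1}=A(u_t)h_t+B(u_t)u_t,\qquad y_t=C(u_t)h_t+D(u_t)u_t. \tag{1}$$

Here $h_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and $h_0$ is fixed. A token $u=(g,v)$ consists of a command $g$ and a payload $v$, and lies in

$$\mathcal U=[0,1]\times\{v\in\mathbb R^m:\|v\|\le1\}.$$

The fixed-$A$ scan is the special case

$$h_{t+1}=e^{\Delta(u_t)A}h_t+\int_0^{\Delta(u_t)}e^{sA}\,ds\;B(u_t)u_t. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

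The *sensitivity* $L_T\in[0,\infty]$ of a layer is the least $L$ such that

$$\|y_t-\tilde y_t\|\le L\max_{k\le t}\|u_k-\tilde u_k\|$$

for all $t\le T$ and all pairs of input sequences in $\mathcal U$. Every valid Lipschitz certificate is at least $L_T$.

The lower bound rests on the following identity.

**Lemma 3.1** (Noise-as-time-warp Identity). *Let $M:[0,1]\to\mathbb R^{n\times n}$ be bounded and Borel, let $K>0$, and let $E$ be exponential with mean one. Put $\xi(0)=0$ and*

$$\xi(x)=\min\{1,(E+\log x)_+/K\},\qquad 0<x\le1.$$

*Then $\bar M_x:=\mathbb E\,M(\xi(x))$ satisfies*

$$\bar M_x=M(0)+xG,\qquad G:=\bar M_1-M(0). \tag{3}$$

*Moreover, $\mathbb E\,\xi(x)\le x/K$, and $|\xi(x)-\xi(y)|\le|\log x-\log y|/K$ for $x,y\in(0,1]$.*

*Proof.* The event $E+\log x>0$ has probability $x$. Conditionally on it, $E+\log x$ is again exponential with mean one. So $\xi(x)$ is $0$ with probability $1-x$, and otherwise has the law of $\xi(1)$. This gives (3) and the bound on the mean. The last claim holds because clipping is 1-Lipschitz. $\square$

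When $M(0)=I$, equation (3) is an Euler step of size $x$ for the fixed generator $G$. An input perturbation of size $1/K$ changes that step by a factor $e$, whatever the map $M$ may be.

### 3.2. Assumptions

**Assumption 3.2** ($T$-Register). The layer (1) satisfies:

(A1) **Regularity:** the maps $A,B,C,D$ are bounded and Borel on $\mathcal U$.

(A2) **Hold and overwrite:** suppose that $t\le T$, that $g_0,\dots,g_t\in\{0,1\}$, and that $s$ is the last index before $t$ with $g_s=1$. Then $\|y_t-v_s\|\le1/4$.

No output is prescribed for intermediate commands. Let $h_1(v)$ be the state after the first token $(1,v)$. The layer has a *linear write* if $v\mapsto h_1(v)$ is affine.

Let $\mathcal L(m,n,T)$ be the infimum of $L_T$ over all $T$-registers with $n$ states. Let $\mathcal L_{\rm lin}(m,n,T)$ be the infimum over those with a linear write.

### 3.3. Main Theorem

**Theorem 3.3** (Optimal Sensitivity of a Register). *Let $m\ge1$ and $T\ge2$.*

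*(i) Arbitrary Writes. For every $n\ge2m$,*

$$\mathcal L(m,n,T)\asymp1+\sqrt{\frac{m\log T}{n}}+\frac{\sqrt m\,\log T}{n}. \tag{4}$$

*(ii) Linear Writes. For every $n\ge m$,*

$$\mathcal L_{\rm lin}(m,n,T)\asymp1+\frac{m\log T}{n}. \tag{5}$$

*Both upper bounds are attained by scans (2) with a real diagonal Hurwitz $A$, a sigmoid step size, a bounded Lipschitz $B$, a constant $C$, and $D=0$. The sensitivity bounds for these scans remain valid at all lengths beyond $T$.*

*Proof Sketch.* An overwrite is conspicuous among hold commands. It is almost invisible among noisy commands that already contain many overwrites. The layer must therefore distinguish noise from holding. By Lemma 3.1, its ability to do so is controlled by the trace of a rank-$n$ Loewner operator, whose norms are small when $L_T/\log T$ is small. For the upper bound, we spread the payload evenly over the states and let them forget at different command levels.

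Formally, Proposition 4.4 gives the upper bounds, and Corollary 4.2 gives the lower bounds for $T$ above an absolute constant. For bounded $T$, both right-hand sides are of order one, and the bound $L_T\ge3/4$ in Corollary 4.2 suffices. The supporting proofs are completed in Appendices A–C. $\square$

*Remark 3.4* (Linear vs. Nonlinear Recurrences). The task itself has a robust solution. Put $\chi(g)=(2g-1)_+$ and

$$y_t=\sum_{s<t}\chi(g_s)\Big(1-2\max_{s<k<t}g_k\Big)_+v_s,$$

where an empty maximum is zero. Each summand is 5-Lipschitz, and at most one is nonzero on any input. This is therefore an exact register at all lengths, with sensitivity at most 10.

A nonlinear recurrence with $m+1$ states $(x,\mu)$ computes it as $y=\mu x$, starting from zero. If $g\ge1/2$, set $(x,\mu)\leftarrow(\chi(g)v,1)$. Otherwise set $\mu\leftarrow\min\{\mu,1-2g\}$. The growth in (4) is thus the price of the state-affine form (1).

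## 4. General Lower Bounds and Optimal Constructions

We first bound how much any LPV system can erase. We then build scans that meet the bound.

### 4.1. A Trace Inequality for General LPV Systems

Let $M:[0,1]\to\mathbb R^{n\times n}$ be bounded and Borel, and let $P\in\mathbb R^{m\times n}$ and $H\in\mathbb R^{n\times m}$. For a word $\mathbf g\in[0,1]^k$, define

$$Y(\mathbf g)=PM(g_k)\cdots M(g_1)H.$$

**Theorem 4.1** (Trace Inequality). *There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$, and let $\|\cdot\|_*$ be either the operator norm or the Frobenius norm. Suppose that, for words of equal length at most $T-1$,*

$$\|Y(\mathbf g)-Y(\tilde{\mathbf g})\|_*\le\ell\,\|\mathbf g-\tilde{\mathbf g}\|_\infty. \tag{6}$$

*Suppose also that, whenever $i,j\ge0$ and $i+j+1\le T-1$,*

$$\operatorname{tr}\big(Y(0^{i+j+1})-Y(0^i\,1\,0^j)\big)\ge\Gamma>0. \tag{7}$$

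*Then*

$$\Gamma\lesssim\ell\,\frac{n}{\log T}\quad\text{(operator norm)},\qquad\Gamma\lesssim\ell\sqrt{\frac{n}{\log T}}\quad\text{(Frobenius norm)}.$$

The proof is in Appendix A. It requires no bound on the states and no information about lengths beyond $T$.

**Corollary 4.2** (Lower Bounds for Registers). *Every $T$-register has $L_T\ge3/4$ and $n\ge9m/25$. If $T\ge T_0$, then*

$$L_T\gtrsim\sqrt{\frac{m\log T}{n}}+\frac{\sqrt m\,\log T}{n}.$$

*If in addition the write is linear, then $L_T\gtrsim m\log T/n$.*

*Proof.* Writing $e_1$ and writing $-e_1$ give outputs at least $3/2$ apart. Hence $L_T\ge3/4$.

Set $M(g)=A((g,0))$ and $P=C((0,0))$, and let $H$ have columns $\frac12(h_1(e_a)-h_1(-e_a))$ for $a=1,\dots,m$. Consider the two inputs

$$(1,\pm e_a),\ (g_1,0),\ \dots,\ (g_k,0),\ (0,0).$$

After the first token, their forcing and feedthrough terms agree. So $Y(\mathbf g)e_a$ is half the difference of their outputs at time $k+1$. By (A2),

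$$\|Y(0^k)e_a-e_a\|\le\tfrac14,\qquad\|Y(0^i\,1\,0^j)e_a\|\le\tfrac14.$$

This gives (7) with $\Gamma=m/2$. Taking $k=0$ also gives

$$\tfrac34m\le\operatorname{tr}(PH)\le\sqrt n\,\|PH\|_F\le\tfrac54\sqrt{nm},$$

so $n\ge9m/25$.

Each column of $Y$ is $L_T$-Lipschitz. Thus (6) holds with $\ell=\sqrt m\,L_T$ in the Frobenius norm, and hence in the operator norm. The two cases of Theorem 4.1 give the two terms of the lower bound.

For a linear write, $Hv=\frac12(h_1(v)-h_1(-v))$ for every unit vector $v$. Then (6) holds in the operator norm with $\ell=L_T$, which gives the last claim. $\square$

### 4.2. Flat Lipschitz Encodings

If the payload is concentrated on a few states, then much of it can be lost at a single command level. The following encoding prevents such concentration for all payloads at once.

**Proposition 4.3** (Lipschitz Kashin Encoder). *There is an absolute constant $c_0\ge1$ with the following property. For every $m$, there are a matrix $U\in\mathbb R^{m\times2m}$ with orthonormal rows and a $c_0$-Lipschitz map $z$ from the unit ball of $\mathbb R^m$ to $\mathbb R^{2m}$ such that*

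$$Uz(v)=v,\qquad\|z(v)\|\le c_0,\qquad\|z(v)\|_\infty\le c_0/\sqrt m.$$

The proof is in Appendix B.

### 4.3. Constructing an Optimal Scan

Let $\sigma$ be the sigmoid, and recall that $\chi(g)=(2g-1)_+$.

---

**Algorithm 1** Staggered Scan

**Input:** $m$, $n$, $T$, and the type of write.

1. Set $\theta=\log(12c_0T)$ and $\Delta(g)=\sigma(6\theta(g-1))$.
2. For a **linear write**, set $r=\lfloor n/m\rfloor$ and use $r$ blocks of $m$ states:
$$\zeta(v)=r^{-1/2}(v,\dots,v),\qquad P=r^{-1/2}[I\ \cdots\ I].$$
Give every state $j$ in block $i$ the offset $s_j=\theta i/r$.
3. For a **nonlinear write**, set $r=\lfloor n/(2m)\rfloor$ and use $r$ blocks of $2m$ states:
$$\zeta(v)=r^{-1/2}(z(v),\dots,z(v)),\qquad P=r^{-1/2}[U\ \cdots\ U].$$
Give state $j$ the offset $s_j=\theta j/(2mr)$.
4. Set $\Lambda=\operatorname{diag}(\lambda_j)$, where $\lambda_j=e^{5\theta-s_j}$.

**Output:** the scan (2) with $A=-\Lambda$, $B(u)u=\chi(g)\Lambda\zeta(v)$, $C=P$, $D=0$ and $h_0=0$.

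---

To realize this forcing, let $B(u)$ have first column $(\chi(g)/g)\Lambda\zeta(v)$, read as zero at $g=0$, and let its other columns vanish. This map is bounded and Lipschitz. Any unused states receive decay rate one, no input and no readout.

**Proposition 4.4** (Guarantees for the Staggered Scan). *Algorithm 1 produces a $T$-register. Its horizon-free sensitivity $\sup_tL_t$ is at most an absolute constant times the right-hand side of (5) for the linear write, and of (4) for the nonlinear write.*

The proof in Appendix C uses two features of the design. Writing begins only at $g=1/2$, where every state is already erased almost completely, so essentially one payload is present at a time. The staggered rates then ensure that only a small part of that payload reacts to a change in elapsed time.

## 5. Consequences and Extensions

### 5.1. State Expansion at a Prescribed Sensitivity

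*Table 1.* Optimal sensitivity up to absolute constants, for $n\ge2m$.

| Horizon | Arbitrary write | Linear write |
|---|---|---|
| $\log T\le n/m$ | $1$ | $1$ |
| $n/m\le\log T\le n$ | $\sqrt{m\log T/n}$ | $m\log T/n$ |
| $\log T\ge n$ | $\sqrt m\,\log T/n$ | $m\log T/n$ |

Inverting the law gives the number of states needed.

**Corollary 5.1** (Optimal State Count). *Let $T\ge2$, and let $L$ exceed a sufficiently large absolute constant. The least number of states in a $T$-register with $L_T\le L$ is*

$$n^\star\asymp m+\frac{m\log T}{L^2}+\frac{\sqrt m\,\log T}{L}.$$

*With a linear write, it is of order $m+m\log T/L$.*

*Proof.* Corollary 4.2 bounds $n$ below by a constant times each term. When $T<T_0$, the term $m$ already dominates up to a constant. Conversely, take $n$ to be a sufficiently large constant multiple of the stated expression and apply Proposition 4.4. $\square$

At any such fixed $L$, the necessary and sufficient state expansion $n/m$ is therefore $\Theta(\log T)$.

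### 5.2. Short Convolutions and the Sup Norm

**Proposition 5.2** (Extensions of the Lower Bound).

*(i) Suppose that the transition, forcing, readout and feedthrough are bounded Borel functions of the last $w$ tokens, with zero padding. If $T\ge wT_0$, then the lower bound in (4) holds with $\lfloor T/w\rfloor$ in place of $T$.*

*(ii) Suppose that $\mathcal U$, $L_T$ and (A2) are defined with the sup norm. Then the lower bound in (4) and the upper bound in (5) still hold.*

*Proof.* (i) In the proof of Corollary 4.2, insert $w-1$ zero tokens after every token except the last. Define $H$ from the states at time $w$. Each later block has a transition $M(g)$ that depends only on its own command, and the final readout sees only zeros. Theorem 4.1 applies to the blocks.

(ii) Let $\varepsilon$ be uniform on $\{\pm1\}^m$. Put $d(\varepsilon)=\frac12(h_1(\varepsilon)-h_1(-\varepsilon))$ and $H=\mathbb E[d(\varepsilon)\varepsilon^\top]$. For every $X\in\mathbb R^{m\times n}$, Bessel's inequality gives

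$$\|XH\|_F^2\le\mathbb E\|Xd(\varepsilon)\|^2\le m\max_\varepsilon\|Xd(\varepsilon)\|_\infty^2.$$

Also $\operatorname{tr}(XH)=\mathbb E\langle\varepsilon,Xd(\varepsilon)\rangle$. Thus (6) and (7) again hold with $\ell=\sqrt m\,L_T$ and $\Gamma=m/2$. The upper bound is noted at the end of Appendix C. $\square$

The threshold $n\asymp m\log T$ is therefore the same for coordinatewise perturbations. Part (i) covers Mamba's short convolution and its input-dependent output gate. Complex states are covered by counting real and imaginary parts.

## 6. Conclusion

We determined how much sensitivity a selective layer must have in order to hold and overwrite a vector. Additional states reduce it, and $\Theta(\log T)$ states per stored coordinate are necessary and sufficient to make it constant. Diagonal transitions are already optimal for this task, while a nonlinear write can improve sensitivity quadratically.

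The theorem concerns one layer whose readout is affine in its state. It does not cover normalization after the scan or nonlinear stacks. The optimal nonlinear write is a general Lipschitz tokenwise map, and we do not claim that Mamba's standard projection implements it. The constants have not been optimized, and no experiments are reported. The optimum for $m\le n<2m$ and the full tradeoff in the sup norm remain open.

## Impact Statement

This work is theoretical. Its bounds describe limits on robustness certification and are not safety guarantees for any trained model.

## A. Proof of Theorem 4.1

Set

$$N=\lfloor T/3\rfloor,\quad K=\tfrac14\log N,\quad p=N^{-1/2},\quad q=1-p,\quad\beta=N^2q^N,\quad\eta=\ell/K.$$

Since $\beta\le N^2e^{-\sqrt N}$, we may choose $T_0$ so that $K\ge1$ and $\beta\le1/(4K)$ for all $T\ge T_0$.

Let $\omega=n$ in the operator case and $\omega=\sqrt{nK}$ in the Frobenius case. Every matrix $PXH$ has rank at most $n$, so

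$$|\operatorname{tr}(PXH)|\le\omega\,\|PXH\|_*. \tag{8}$$

A *mixture of length at most $a$* is an integral of products $M(g_k)\cdots M(g_1)$, with $0\le k\le a$, against a nonnegative measure of mass at most one. Products of mixtures are mixtures, and their length bounds add. With $\bar M_x$ as in Lemma 3.1, the truncated resolvent

$$R_x=\sum_{k=0}^{N-1}pq^k\bar M_x^k$$

is a mixture of length at most $N-1$.

**Lemma A.1** (Changing the noise level). *Let $S,S'$ be mixtures of total length at most $T-1-k$. For $x,y\in(0,1]$,*

$$\|PS(\bar M_x^k-\bar M_y^k)S'H\|_*\le\eta\,|\log x-\log y|, \tag{9}$$

$$\|PS(\bar M_x^k-\bar M_0^k)S'H\|_*\le\eta\,kx. \tag{10}$$

*Proof.* Take independent copies $\xi_1,\dots,\xi_k$ of the process in Lemma 3.1. Then $\bar M_x^k=\mathbb E[M(\xi_k(x))\cdots M(\xi_1(x))]$. Fix the words in $S$ and $S'$, apply (6), and integrate. For (9), use

$$\max_i|\xi_i(x)-\xi_i(y)|\le|\log x-\log y|/K.$$

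For (10), use $\mathbb E\max_i\xi_i(x)\le kx/K$. $\square$

**Lemma A.2** (Trace of a low-rank kernel). *Let $\kappa(x,y)=(\log x-\log y)/(x-y)$, with $\kappa(x,x)=1/x$. Let $V:[1/N,1]\to\mathbb R^{m\times n}$ and $W:[1/N,1]\to\mathbb R^{n\times m}$ be continuous. If $Q(x,y)=V(x)W(y)$ satisfies $\|Q(x,y)\|_*\le2\eta\,\kappa(x,y)$, then*

$$\Big|\int_{1/N}^1\operatorname{tr}Q(x,x)\,dx\Big|\le20\,\eta\,\omega.$$

*Proof.* The integral operator $\mathcal Q$ with kernel $Q$ on $L^2([1/N,1];\mathbb R^m)$ factors through $\mathbb R^n$. Its rank is at most $n$, and

$$\operatorname{tr}\mathcal Q=\operatorname{tr}\int W(x)V(x)\,dx=\int\operatorname{tr}Q(x,x)\,dx.$$

The unitary substitution $f(x)\mapsto e^{s/2}f(e^s)$ turns $\kappa$ into the convolution kernel $\kappa_0(s-t)$ on an interval of length $4K$, where

$$\kappa_0(s)=\frac{s}{2\sinh(s/2)},\qquad\int_{\mathbb R}\kappa_0=\pi^2,\qquad\int_{\mathbb R}\kappa_0^2=\frac{2\pi^2}{3}.$$

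In the operator case, $\|(\mathcal Qf)(x)\|\le2\eta\int\kappa(x,y)\|f(y)\|\,dy$. Young's inequality gives $\|\mathcal Q\|\le2\pi^2\eta$. Hence $|\operatorname{tr}\mathcal Q|\le n\|\mathcal Q\|\le20\eta n$.

In the Frobenius case, the Hilbert–Schmidt norm satisfies

$$\|\mathcal Q\|_{\rm HS}^2\le4\eta^2\cdot4K\cdot\frac{2\pi^2}{3}\le121\,\eta^2K.$$

Hence $|\operatorname{tr}\mathcal Q|\le\sqrt n\,\|\mathcal Q\|_{\rm HS}\le11\eta\sqrt{nK}$. $\square$

**Lemma A.3** (Noise is close to holding). *Let $S,S'$ be mixtures of total length at most $N$. Then*

$$|\operatorname{tr}(PS(R_1-R_0)S'H)|\le22\,\eta\,\omega.$$

*Proof.* Put $f(x)=PSR_xS'H$ and

$$Q(x,y)=\frac qp\,(PSR_x)(GR_yS'H)=\sum_{0\le i,j<N}pq^{i+j+1}\,PS\bar M_x^i\,G\,\bar M_y^jS'H.$$

All words involved have length at most $3N-1\le T-1$. By (3),

$$\bar M_x^k-\bar M_y^k=(x-y)\sum_{i+j=k-1}\bar M_x^i\,G\,\bar M_y^j.$$

Therefore, for $x\ne y$,

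$$Q(x,y)=\frac{f(x)-f(y)}{x-y}+Q^{\rm tail}(x,y),$$

where $Q^{\rm tail}$ collects the terms with $i+j+1\ge N$.

By (9), the divided difference has norm at most $\eta\kappa(x,y)$. Since $(x-y)G=\bar M_x-\bar M_y$, the case $k=1$ of (9) also gives

$$\|PS\bar M_x^i\,G\,\bar M_y^jS'H\|_*\le\eta\,\kappa(x,y).$$

The tail has at most $N^2$ terms, each of weight at most $q^N$. Thus $\|Q^{\rm tail}\|_*\le\beta\eta\kappa$ and $\|Q\|_*\le2\eta\kappa$.

The functions $f$, $Q$ and $Q^{\rm tail}$ are polynomials. The bounds therefore extend to the diagonal, where $Q(x,x)=f'(x)+Q^{\rm tail}(x,x)$. Integrating gives

$$f(1)-f(0)=\int_{1/N}^1Q(x,x)\,dx-\int_{1/N}^1Q^{\rm tail}(x,x)\,dx+\big(f(1/N)-f(0)\big).$$

We bound the absolute traces of the three terms. The first is at most $20\eta\omega$ by Lemma A.2. The second is at most $4K\beta\eta\omega\le\eta\omega$ by (8). The third is at most $\eta\omega$ by (8) and (10). $\square$

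**Lemma A.4** (Noise hides one overwrite). *Let $J=M(0)-M(1)$. Then $\|PR_1JR_1H\|_*\le3\eta$.*

*Proof.* By (10) with $k=x=1$,

$$\|PR_1(M(0)-\bar M_1)R_1H\|_*\le\eta.$$

It remains to bound

$$PR_1(M(1)-\bar M_1)R_1H=\sum_{0\le i,j<N}p^2q^{i+j}X_{ij},\qquad X_{ij}=P\bar M_1^i(M(1)-\bar M_1)\bar M_1^jH.$$

By (6), $\|X_{ij}\|_*\le\ell$. The terms with $i+j\ge N$ therefore contribute at most $\beta\ell\le\eta$.

Now fix $1\le k\le N$, and let $\boldsymbol\xi$ consist of $k$ independent copies of $\xi(1)$. Each coordinate equals $1$ with probability $\rho=e^{-K}$. Let $Z$ count such coordinates. Each $X_{ij}$ with $i+j=k-1$ is the change in $\mathbb E\,Y(\boldsymbol\xi)$ caused by conditioning on $\xi_{j+1}=1$. Hence

$$\sum_{i+j=k-1}X_{ij}=\mathbb E\big[(Z/\rho-k)\,Y(\boldsymbol\xi)\big]=\mathbb E\big[(Z/\rho-k)\big(Y(\boldsymbol\xi)-Y(0^k)\big)\big],$$

where the second equality uses $\mathbb EZ=k\rho$. Since $\operatorname{Var}Z\le k\rho$, this matrix has norm at most $\ell\sqrt{k/\rho}$.

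By Jensen's inequality for the geometric distribution, these terms contribute at most

$$\frac{\ell p}{\sqrt\rho}\sum_{k\ge1}pq^{k-1}\sqrt k\le\ell\sqrt{p/\rho}=\ell e^{-K/2}\le\eta.\qquad\square$$

**Proof of Theorem 4.1.** By (7) and $q^N\le1/4$,

$$\operatorname{tr}(PR_0JR_0H)\ge(1-q^N)^2\,\Gamma\ge\Gamma/2.$$

Decompose

$$R_0JR_0=R_1JR_1+(R_0-R_1)JR_0+R_1J(R_0-R_1).$$

By Lemma A.4 and (8), the first term contributes at most $3\eta\omega$ to the trace. For the other two, apply Lemma A.3 to the four pairs

$$(S,S')=(I,\,M(a)R_0),\qquad(S,S')=(R_1M(a),\,I),\qquad a\in\{0,1\}.$$

Together they contribute at most $88\eta\omega$. Thus $\Gamma\le182\,\ell\,\omega/K$. Since $K\asymp\log T$, both claims follow. $\square$

## B. Proof of Proposition 4.3

We use the following theorem of Kashin (1977). *There is an absolute constant $c\in(0,1]$ such that, for every $m$, some $m$-dimensional subspace $\mathcal V\subset\mathbb R^{2m}$ satisfies $\|x\|_1\ge c\sqrt m\,\|x\|$ for all $x\in\mathcal V$.*

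Let the rows of $U$ be an orthonormal basis of $\mathcal V$. Set $\alpha=c^2/4$ and $\gamma=\sqrt{1-c^2/8}$.

**Lemma B.1** (No concentration on small sets). *If $|S|\le\alpha m$, then $\|(U^\top w)_S\|\le\gamma\|w\|$ for every $w\in\mathbb R^m$.*

*Proof.* Let $x=U^\top w$, so that $\|x\|=\|w\|$. Cauchy–Schwarz gives $\|x_S\|_1\le\frac c2\sqrt m\,\|x\|$. Hence $\|x_{S^c}\|_1\ge\frac c2\sqrt m\,\|x\|$. Since $|S^c|\le2m$, it follows that $\|x_{S^c}\|^2\ge c^2\|x\|^2/8$. $\square$

**Proof of Proposition 4.3.** Let $\operatorname{clip}_k$ truncate each coordinate to $[-t_k,t_k]$, where $t_k=\gamma^k\sqrt{2/(\alpha m)}$. Following Lyubarskii & Vershynin (2010), define

$$w_0=v,\qquad z_k=\operatorname{clip}_k(U^\top w_k),\qquad w_{k+1}=w_k-Uz_k=U(U^\top w_k-z_k).$$

Consider two payloads $v,\tilde v$, and suppose that $\|w_k\|,\|\tilde w_k\|\le\gamma^k$. Each of $U^\top w_k$ and $U^\top\tilde w_k$ has at most $\alpha m/2$ coordinates of magnitude above $t_k$. Let $S$ be the union of these two sets of coordinates.

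The map $x\mapsto x-\operatorname{clip}_k(x)$ is 1-Lipschitz in each coordinate, and it vanishes outside $S$ at both vectors. By Lemma B.1,

$$\|w_{k+1}-\tilde w_{k+1}\|\le\|(U^\top(w_k-\tilde w_k))_S\|\le\gamma\|w_k-\tilde w_k\|.$$

Taking $\tilde v=0$ proves $\|w_k\|\le\gamma^k$ by induction. For general $\tilde v$, we then obtain

$$\|z_k-\tilde z_k\|\le\|w_k-\tilde w_k\|\le\gamma^k\|v-\tilde v\|.$$

Put $z(v)=\sum_{k\ge0}z_k$. Telescoping gives $Uz(v)=v$. The map $z$ vanishes at zero and is $(1-\gamma)^{-1}$-Lipschitz. Also $\|z(v)\|_\infty\le\sum_kt_k$. All claims hold with $c_0=\sqrt{2/\alpha}\,/(1-\gamma)$. $\square$

## C. Proof of Proposition 4.4

For both types of write, $\|P\|=1$, $P\zeta(v)=v$, $\|\zeta(v)\|\le c_0$, and $\zeta$ is $c_0$-Lipschitz.

Put $b=e^\theta/2$, so that $b\ge\max\{1,\theta\}$. The rates lie in $[e^{4\theta},e^{5\theta}]$. Since $\sigma'\le\sigma$, and $e^x/2\le\sigma(x)\le e^x$ for $x\le0$, we have

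$$0\le\Delta'\le6\theta\Delta,\qquad\lambda_{\max}\Delta(0)\le e^{-\theta},\qquad\lambda_{\min}\Delta(g)\ge b\quad\text{for }g\ge\tfrac12. \tag{11}$$

Softplus satisfies the same inequalities and could be used in place of $\sigma$.

Define $\psi(x)=xe^{-x}$ and

$$F(\tau,v)=Pe^{-\tau\Lambda}\zeta(v),\qquad\Psi=\sup_{\tau\ge0,\ \|v\|\le1}\|P\psi(\tau\Lambda)\zeta(v)\|.$$

Fix $t$, and write $\tau_s=\sum_{s<k<t}\Delta(g_k)$. Unrolling (2) gives

$$y_t=\sum_{s<t}\Big[\chi(g_s)F(\tau_s,v_s)-\chi(g_s)F(\tau_s+\Delta(g_s),v_s)\Big]. \tag{12}$$

Call $s$ *active* if $g_s\ge1/2$. Inactive indices contribute zero throughout a neighborhood of the given input. Call the first term of the latest active index the *leading term*.

Every other active term has a time argument $\tau$ that includes the step sizes of $i\ge1$ active tokens. Each value of $i$ occurs at most twice, and (11) gives

$$\lambda_{\min}\tau\ge ib. \tag{13}$$

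**Lemma C.1** (Correctness). *The scan satisfies (A2).*

*Proof.* Suppose that all commands lie in $\{0,1\}$, that $t\le T$, and that $s$ is the last write before $t$. By (11), the leading term differs from $v_s$ by at most $c_0\lambda_{\max}\tau_s\le c_0Te^{-\theta}$. By (13), the remaining terms have total norm at most

$$2c_0\sum_{i\ge1}e^{-ib}\le2c_0/b=4c_0e^{-\theta}.$$

Since $T\ge2$, the error is at most $3c_0Te^{-\theta}=1/4$. $\square$

**Lemma C.2** (Reduction to one payload). *The scan satisfies $\sup_tL_t\lesssim1+\theta\Psi$.*

*Proof.* Join two input sequences at distance $\delta$ by a segment parameterized by $[0,1]$. All factors in (12) are Lipschitz along it, so we may differentiate almost everywhere.

By (11), any sum $\tau$ of step sizes satisfies $|\dot\tau|\le6\theta\delta\tau$. Also $\tau\,\partial_\tau F=-P\psi(\tau\Lambda)\zeta(v)$. The derivative of a term $\chi(g_s)F(\tau,v_s)$ therefore has norm at most

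$$\delta\Big(3c_0e^{-\lambda_{\min}\tau}+6\theta\,\|P\psi(\tau\Lambda)\zeta(v_s)\|\Big).$$

The leading term contributes at most $\delta(3c_0+6\theta\Psi)$. For the other active terms, use (13), the bound $\theta\le b$, and the fact that $\psi$ decreases on $[1,\infty)$. They contribute at most

$$2c_0\delta\sum_{i\ge1}\big(3+6(ib)^2\big)e^{-ib}\lesssim\delta.$$

Integrating along the segment proves the claim for every $t$. $\square$

**Proof of Proposition 4.4.** It remains to bound $\Psi$. Fix $\tau>0$ and let $\varphi(s)=\psi(\tau e^{5\theta-s})$, so that $\psi(\tau\lambda_j)=\varphi(s_j)$. On $\mathbb R$, the function $\varphi$ has integral one and total variation $2/e<1$. Hence, for intervals $I$ of common length $a$ with disjoint interiors,

$$\sum_I\sup_I\varphi\le\sum_I\Big(\frac1a\int_I\varphi+\int_I|\varphi'|\Big)\le\frac1a+1. \tag{14}$$

**Linear write.** By (14) with $a=\theta/r$,

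$$\|P\psi(\tau\Lambda)\zeta(v)\|\le\frac1r\sum_{i=1}^r\varphi(\theta i/r)\le\frac1\theta+\frac1r.$$

Since $r\ge n/(2m)$ and $\theta\asymp\log T$, Lemma C.2 gives the upper bound in (5). The write is linear because $h_1(v)=(I-e^{-\Delta(1)\Lambda})\zeta(v)$.

**Nonlinear write.** Let $\mathcal B_i$ be the set of states in block $i$. The offsets of this block lie in $[\theta(i-1)/r,\theta i/r]$. Proposition 4.3 and Cauchy–Schwarz give

$$\begin{aligned}
\|P\psi(\tau\Lambda)\zeta(v)\|
&\le\frac{c_0}{r\sqrt m}\sum_{i=1}^r\Big(\sum_{j\in\mathcal B_i}\varphi(s_j)^2\Big)^{1/2}\\
&\le\frac{c_0}{r\sqrt m}\Big(\sum_{i=1}^r\max_{j\in\mathcal B_i}\varphi(s_j)\Big)^{1/2}\Big(\sum_{j=1}^{2mr}\varphi(s_j)\Big)^{1/2}\\
&\le\frac{c_0}{r\sqrt m}\sqrt{\Big(1+\frac r\theta\Big)\Big(1+\frac{2mr}{\theta}\Big)}.
\end{aligned}$$

The last step applies (14) with $a=\theta/r$ and with $a=\theta/(2mr)$. Since $2mr\ge n/2$,

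$$\theta\Psi\lesssim\sqrt{\Big(1+\frac{m\theta}{n}\Big)\Big(1+\frac\theta n\Big)}\lesssim1+\sqrt{\frac{m\theta}{n}}+\frac{\sqrt m\,\theta}{n}.$$

Lemma C.2 now gives the upper bound in (4). $\square$

For the linear write, $F(\tau,v)$ is $v$ times an average of the scalars $e^{-\tau\lambda_j}$. The estimates for that scan therefore hold unchanged in the sup norm, which completes the proof of Proposition 5.2(ii).
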